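\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{When Sum-of-Squares Barrier Certificates Are Necessary and Sufficient for Infinite-horizon Safety of Polynomial Systems with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A barrier-like condition of Xue is necessary and sufficient for a lower bound on the probability that a stochastic discrete-time system stays safe forever, but the function witnessing necessity can be discontinuous. This paper studies when it can be replaced by a polynomial, or by a solution of the associated sum-of-squares (SOS) program. We consider polynomial dynamics, bounded disturbances with an arbitrary law, a bounded open safe set, and thresholds strictly below the safety probability on a compact initial set. For both classes of certificates, we prove a formula showing that all conservatism originates on the limit sets of safe trajectories. If any two nonempty compact invariant subsets of the closed safe set intersect, each class obeys a zero--one law: it certifies every such threshold, or no positive threshold at any state. The first case occurs exactly when the class has a local polynomial Lyapunov function. If the only such invariant set is an equilibrium in the safe set, the SOS program is complete when the mean-square spectral radius of the linearization is below one, and no $C^2$ function certifies a positive threshold when it is above one.
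\end{abstract}

\section{Introduction}
Safety verification of a stochastic system asks for a lower bound on the probability of never leaving a safe set. A barrier certificate proves such a bound through one-step inequalities. For polynomial systems, certificates are usually sought by SOS programming, and the degree is raised whenever the program is infeasible. A converse theorem should say whether this search can succeed.

Theorem 1 of Xue \cite{xue} shows that a certificate exists whenever the safety specification holds. The certificate in its proof is the exit probability itself, so the theorem does not apply to the SOS programs solved in the same paper. For reach-avoid specifications, the corresponding question has since been answered: polynomial and SOS certificates are complete under uniformly absolutely continuous transitions \cite{xuecont}. That proof makes all inequalities strict and then approximates. For infinite-horizon safety this is impossible, because a uniformly strict decrease forces almost sure exit. In fact, under absolutely continuous transitions and a bounded safe set, polynomials certify no positive safety probability (Remark \ref{rem:ac}).

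We strengthen the safety theorem of \cite{xue} to polynomial and SOS certificates, and identify what this strengthening requires. The dynamics are polynomial, the disturbances are bounded, the safe set is bounded and open, and the specification has a strict margin. No density is assumed. Call a nonempty compact invariant subset of the closed safe set a \emph{trap}. The following statements hold for each of the two classes of certificates.
\begin{enumerate}
\item The gap between the best certified bound and the true probability is the expected value, over safe trajectories, of the best certified exit bound on their limit sets (Theorem \ref{thm:gap}).
\item A local polynomial Lyapunov function whose zero set meets every trap makes the class complete (Theorem \ref{thm:local}). If any two traps intersect, the absence of such a function means that the class certifies nothing (Theorem \ref{thm:01}). In that setting, feasibility of the SOS program for one positive threshold at one state implies feasibility for every threshold below the true probability at every state.
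\item If every trap contains one of finitely many equilibria with mean-square stable linearizations, the class is complete. For an equilibrium that is the only trap, the mean-square threshold is sharp (Theorem \ref{thm:ms}).
\end{enumerate}
In particular, the SOS program in Example 1 of \cite{xue}, without its numerical bounds on the coefficients, converges to the exact safety probability. We also show that multiplying the polynomial by a fixed continuous weight gives completeness whenever the weight is an exponential local Lyapunov function whose zero set meets every trap (Proposition \ref{pro:weight}).

The main tool is algebraic. The polynomials whose squares are dominated by the expected decrease of some polynomial form an ideal, and the dynamics preserve this ideal. The decrease can be made strict away from its zero set. Near that set, we keep the approximation error in a high power of the ideal.

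\section*{Related Work}
Stochastic barrier certificates and their SOS synthesis were developed in \cite{pjp}. The converse results of \cite{xue} cover safety and reach-avoid verification. The reach-avoid result was extended to compact initial sets in \cite{xueong}, and to continuous, polynomial and SOS certificates in \cite{xuecont}. Continuous-time counterparts concern reach-avoid specifications \cite{xuesde} and finite-horizon safety \cite{xuefin}. Completeness results for richer specifications \cite{agr,agir} allow general functions as certificates. To our knowledge, none of these works addresses the completeness of polynomials for infinite-horizon probabilistic safety.

The closest idea on the probabilistic side is due to Tkachev and Abate \cite{ta}. They identified the role of absorbing sets and used locally excessive functions to reduce infinite-horizon invariance to a finite-horizon computation. Our traps and local Lyapunov polynomials are versions of these notions. What we add is the construction of one global polynomial certificate with an SOS proof. For deterministic exponentially stable systems, polynomial and SOS converse Lyapunov theorems appear in \cite{peet,pp,jp}. Polynomial certificates can fail to exist for local stability \cite{aek} and for almost sure reachability \cite{kmms}.

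Our construction of a polynomial that decreases strictly wherever possible is modeled on strict subsolutions outside the Aubry set \cite{fs}. Lemma \ref{lem:cone}(a) is a form of the matrix Positivstellensatz \cite{sh}, and Lemma \ref{lem:cone}(b) is a local--global principle of the kind in \cite{sch,bss}. We include short proofs of both.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:gap} proves the gap formula, and Section \ref{sec:comp} derives the conditions for completeness. Examples and open questions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{Preliminaries}\label{sec:pre}
We write $\R[x]$ for the real polynomials in $x\in\R^n$, $\Sigma$ for the sums of squares, $(p)$ for the ideal generated by $p$, and $\Id$ for the identity matrix. The abbreviation a.s.\ means almost surely.

\subsection{Problem Statement}
Consider the system
\begin{equation}\label{sys}
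x_{k+1}=f(x_k,\theta_k),\qquad k=0,1,\dots,
\end{equation}
with i.i.d.\ disturbances $\theta_k\in\Theta$ and a safe set $\X\subset\R^n$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The set $\X$ is nonempty, bounded and open. The map $f_\theta=f(\cdot,\theta)$ has the form $f(x,\theta)=\sum_{|\alpha|\le d}c_\alpha(\theta)x^\alpha$ with bounded measurable coefficients $c_\alpha:\Theta\to\R^n$.
\end{assumption}

For the trajectory with $x_0=x$, let $S_x$ be the event that $x_k\in\X$ for all $k$. Put
\[
V(x)=1-\PP(S_x),\qquad Pv(x)=\E[v(f(x,\theta))],\qquad Dv=v-Pv .
\]
The operators $P$ and $D$ preserve both continuous functions and polynomials. By \cite[Theorem 1]{xue}, $\PP(S_x)\ge\epsilon_1$ holds if and only if $v(x)\le1-\epsilon_1$ for some measurable $v$ with
\begin{equation}\label{bar}
Dv\ge0\ \text{ on }\X,\qquad v\ge1\ \text{ on }\R^n\setminus\X,\qquad v\ge0\ \text{ on }\R^n .
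\end{equation}
In particular, \eqref{bar} implies $v\ge V$.

We treat two classes of solutions of \eqref{bar} together. Each is described by a compact set $K\supset\X$, called the closed safe set, and two cones $\Q,\N\subset\R[x]$.
\begin{itemize}
\item \emph{Polynomial class.} Here $K=\overline{\X}$. The cones $\Q$ and $\N$ consist of the polynomials that are nonnegative on $K$ and on $\R^n\setminus\X$, respectively.
\item \emph{SOS class.} Here $\X=\bigcap_i\{h_i<0\}$ for finitely many polynomials $h_i$, and $K=\bigcap_i\{h_i\le0\}$ is assumed compact. The cone $\Q$ is the smallest set that contains $\Sigma$ and all $-h_i$ and is closed under sums and products. Further, $\N=\bigcap_i(\Sigma+\Sigma h_i)$.
\end{itemize}
In both classes, $\N$ contains $\Sigma$, is closed under sums and under multiplication by $\Sigma$, and consists of polynomials that are nonnegative outside $\X$. We fix a closed ball $\Omega\supset K\cup f(K\times\Theta)$.

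\begin{definition}
A \emph{certificate} is a polynomial $v\ge0$ on $\R^n$ with $Dv\in\Q$ and $v-1\in\N$. We put
\[
U(x)=\inf\{v(x): v\text{ is a certificate}\}.
\]
The class is \emph{complete} if, for every $\epsilon_1\in[0,1)$ and every compact $\X_0\subset\X$,
\[
\PP(S_x)>\epsilon_1\text{ on }\X_0\iff\text{some certificate }v\in\Sigma\text{ satisfies }v<1-\epsilon_1\text{ on }\X_0 .
\]
\end{definition}

The constant $1$ is a certificate, so $V\le U\le1$. For $\X=\{h<0\}$, the certificates $v\in\Sigma$ of the SOS class are the solutions of
\begin{equation}\label{sdp}
Dv+s_0h\in\Sigma,\qquad v-1-s_1h\in\Sigma,\qquad v,s_0,s_1\in\Sigma .
\end{equation}
These are the constraints used in \cite[Example 1]{xue}.

\begin{remark}
The strict margin is unavoidable. For $f(x)=x/2$ and $\X=(-1,1)$, the state $1/2$ is safe with probability one. A polynomial satisfying \eqref{bar} and vanishing at $1/2$ would vanish on an infinite orbit, hence everywhere, which is impossible. $\blacksquare$
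\end{remark}

\begin{definition}
A closed set $C$ is \emph{invariant} if $f(x,\theta)\in C$ a.s.\ for every $x\in C$. A \emph{trap} is a nonempty compact invariant subset of $K$.
\end{definition}

We will use the following observation. If the global minimizers of a continuous function $v$ form a nonempty set $C\subset K$, and $Dv\ge0$ on $C$, then $C$ is a trap.

\subsection{Algebraic Notions}
A pair $(K',\Q')$ is \emph{admissible} if $K'\subset K$ is nonempty and compact, and $\Q'\subset\R[x]$ has the following properties: it is closed under sums and products, its elements are nonnegative on $K'$, and it contains $\Sigma$ and every polynomial that is positive on $K'$. We use two classical theorems.
\begin{itemize}
\item \emph{Schm\"udgen's theorem} \cite{schm}. If $\{q_1\ge0,\dots,q_s\ge0\}$ is compact, every polynomial that is positive on it is obtained from $\Sigma$ and the $q_i$ by sums and products. Hence $(K,\Q)$ is admissible in both classes.
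\item \emph{The Positivstellensatz} \cite[Theorem 4.4.2]{bcr}. If $p,q,F\in\R[x]$ and $p$ vanishes on $\{q\ge0,\ F=0\}$, then $p^{2m}+\sigma_0+\sigma_1q\in(F)$ for some $m\ge1$ and $\sigma_0,\sigma_1\in\Sigma$.
\end{itemize}

All random polynomials $p_\theta$ below have bounded degree and bounded coefficients. Orthonormalizing the coefficients in $L^2$ gives finitely many bounded orthonormal functions $e_a$ and polynomials $p_a$ with
\begin{equation}\label{orth}
p_\theta=\sum_ae_a(\theta)p_a\ \text{ a.s.},\qquad \E[p_\theta^2]=\sum_ap_a^2 .
\end{equation}

An ideal $I$ is \emph{invariant} if $g\circ f_\theta\in I$ a.s.\ for every $g\in I$. Its powers and its real zero set are then invariant. Moreover $P(I^j)\subset I^j$, since each expectation is taken in a finite-dimensional subspace of $I^j$.

For any ideal $I$, we choose generators $g_1,\dots,g_r$ by Hilbert's basis theorem and write
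\[
G=g_1^2+\dots+g_r^2,\qquad Z=\{x\in\R^n:G(x)=0\}.
\]
The generators are always scaled so that $G\le1$ on $\Omega$.

\section{Safety Verification with Polynomial Certificates}\label{sec:gap}
This section proves a formula for $U-V$. We first lower a given barrier function without changing it near a prescribed invariant set. We then identify the set on which it must remain unchanged, and convert the result into a certificate.

\subsection{Continuous Barrier Functions}
\begin{lemma}\label{lem:trap}
\begin{enumerate}
\item[(a)] If a compact set $C\subset K$ contains no trap, there is a continuous $b:\R^n\to(1,2)$ with $Db>0$ on $C$.
\item[(b)] Almost surely on $S_x$, the set of limit points of $(x_k)$ contains a trap.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $C\ne\emptyset$. Put $\psi_0=\max\{0,1-\dist(\cdot,C)\}$ and $\psi_{j+1}=\psi_0P\psi_j$. The sets $\{\psi_j=1\}$ are decreasing compact subsets of $C$. Their intersection is invariant, hence empty. Thus $\psi_k<1$ everywhere for some $k\ge1$. On $C$ we have $P\psi_j=\psi_{j+1}$, so $b=\frac32+\frac1{4k}\sum_{j<k}\psi_j$ satisfies $Db=(1-\psi_k)/(4k)>0$ there.

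(b) Suppose that $b$ is bounded and continuous and that $Db>0$ on a compact set $C$. The martingale $b(x_k)+\sum_{j<k}Db(x_j)$ has bounded increments, so it is $o(k)$ a.s. Hence the event that $x_k\in C$ for all large $k$ is null. Discard these events for the countably many such $C$ that are finite unions of closed balls with rational centers and radii. If the limit set of a safe trajectory contains no trap, then by (a) it lies in the interior of one of these sets. Such a trajectory has been discarded.
\end{proof}

A \emph{continuous barrier} is a continuous $w:\R^n\to[0,1]$ with $w=1$ outside $\X$ and $Dw\ge0$ on $\X$. Then $Dw\ge0$ everywhere, so the bounded supermartingale $w(x_k)$ has an a.s.\ limit $w_\infty$. Define
\[
H_w(x)=V(x)+\E[1_{S_x}w_\infty].
\]

\begin{lemma}\label{lem:lower}
Every continuous barrier $w$ satisfies $H_w\le w$. Suppose further that $C$ is a closed invariant set on which $Dw=0$, and that $H_w<\beta$ on a compact set $\X_0$. Then there is a continuous barrier $u\le w$ with $u=w$ on a neighborhood of $C$ and $u<\beta$ on $\X_0$.
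\end{lemma}
\begin{proof}
Let $T\varphi=\max\{P\varphi,1_{\R^n\setminus\X}\}$, and let $\tau$ be the first exit time from $\X$. By induction,
\[
T^kw(x)=\PP(\tau<k)+\E[1_{\{\tau\ge k\}}w(x_k)].
\]
Since $Tw\le w$, we have $T^kw\downarrow H_w$, and so $H_w\le w$.

The continuous functions $\xi_j=w\cdot\max\{0,1-j\dist(\cdot,\R^n\setminus\X)\}$ decrease to $1_{\R^n\setminus\X}$, because $\X$ is open. Put $T_j\varphi=\max\{P\varphi,\xi_j\}$ and $u_j=T_j^jw$. The operators $T_j$ are monotone, decrease with $j$, and satisfy $T_jw\le w$. Hence $(u_j)$ decreases and $Pu_j\le T_ju_j\le u_j$. Each $u_j$ is therefore a continuous barrier.

For $j\ge k$ we have $u_j\le T_j^kw$, and the right side tends to $T^kw$ as $j\to\infty$ by dominated convergence. Thus $\lim_ju_j\le H_w$. The increasing open sets $\{u_j<\beta\}$ cover $\X_0$, so $u_j+\eta<\beta$ on $\X_0$ for some $j$ and some $\eta>0$. On $C$ we have $u_j\ge P^jw=w$. Consequently, $u=\min\{w,u_j+\eta\}$ has the required properties.
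\end{proof}

\subsection{From Continuous Functions to Certificates}
The next three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:cone}
Let $(K',\Q')$ be admissible.
\begin{enumerate}
\item[(a)] If a symmetric polynomial matrix $M$ is positive definite on $K'$, then $p^\top Mp\in\Q'$ for every polynomial vector $p$.
\item[(b)] Let $I$ be an ideal. If $F\in\Q'+I^3$ and $F\ge0$ on $K'$, then $F+\delta G\in\Q'$ for every $\delta>0$.
\item[(c)] Let $W=(W_1,\dots,W_s)$ be a polynomial vector. If a polynomial $\Phi$ has negative definite Hessian on a compact box containing $W(\Omega)$, then
\[
D(\Phi(W))-\sum_i\partial_i\Phi(W)\,DW_i\in\Q' .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:N}
\begin{enumerate}
\item[(a)] If $\varphi:\R^n\to\R$ is bounded and continuous and $\delta>0$, some polynomial $p$ satisfies $p\ge\varphi$ on $\R^n$ and $p\le\varphi+\delta$ on $\Omega$.
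\item[(b)] For every compact $C\subset\X$, some $e\in\N$ is negative on $C$.
\item[(c)] Every continuous function on $\Omega$ that is positive on $\Omega\setminus\X$ is a uniform limit on $\Omega$ of elements of $\N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:min}
If $W_1,\dots,W_s$ are certificates, then $\min\{1,W_1,\dots,W_s\}$ is a uniform limit on $\Omega$ of certificates that belong to $\Sigma$.
\end{lemma}

We now construct the ideal that records where a polynomial can decrease strictly.

\begin{proposition}\label{pro:ideal}
Let $(K',\Q')$ be admissible, and put
\begin{equation}\label{ideal}
I=\{g\in\R[x]: Dv-g^2\in\Q'\text{ for some }v\in\R[x]\}.
\end{equation}
\begin{enumerate}
\item[(a)] The set $I$ is an invariant ideal.
\item[(b)] If $W\in\R[x]$ and $DW\in\Q'$, then $W\circ f_\theta-W\in I$ a.s. In particular, $W(f(z,\theta))=W(z)$ a.s.\ for every $z\in Z$.
\item[(c)] There is $v_0\in\Sigma$ with $Dv_0-G\in\Q'$.
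\end{enumerate}
\end{proposition}
\begin{proof}
(a) Clearly $0\in I$. Let $v,\tilde v$ witness $g,\tilde g\in I$, let $p\in\R[x]$, and choose a constant $M>\max_{K'}p^2$. Then
\begin{align*}
D(2v+2\tilde v)-(g+\tilde g)^2&=2(Dv-g^2)+2(D\tilde v-\tilde g^2)+(g-\tilde g)^2\in\Q',\\
D(Mv)-(pg)^2&=M(Dv-g^2)+(M-p^2)g^2\in\Q' .
\end{align*}
Thus $I$ is an ideal. If $Dv'-\E[p_\theta^2]\in\Q'$ for some polynomial $v'$, then every $p_a$ in \eqref{orth} lies in $I$, so $p_\theta\in I$ a.s. This applies to $p_\theta=g\circ f_\theta$, because
\[
D(v-g^2)-\E[(g\circ f_\theta)^2]=Dv-g^2\in\Q' .
\]

(b) For a constant $M>\max_{K'}W$, expanding the square gives
\[
D\big(-(M-W)^2\big)-\E[(W\circ f_\theta-W)^2]=2(M-W)\,DW\in\Q' .
\]
The criterion in (a) applies again.

(c) Adding witnesses for the generators gives $v_1$ with $Dv_1-G\in\Q'$. In particular, $Dv_1\in\Q'$. Let $v_1(\Omega)\subset[-M,M]$ and $\psi(t)=c-(t-M-1)^2+\varepsilon t^4$. For small $\varepsilon>0$ we have $\psi'>1$ and $\psi''<0$ on $[-M,M]$. For large $c$, the univariate polynomial $\psi$ is nonnegative, hence a sum of squares. Put $v_0=\psi(v_1)\in\Sigma$. By Lemma \ref{lem:cone}(c),
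\[
Dv_0-G\in(\psi'(v_1)-1)Dv_1+(Dv_1-G)+\Q'\subset\Q' .\qedhere
\]
\end{proof}

The next proposition replaces the usual approximation argument with strict inequalities. Its decrease condition may be tight on $Z$.

\begin{proposition}\label{pro:approx}
Let $I$ be an invariant ideal, $B\in\R[x]$, $y:\Omega\to(0,\infty)$ continuous, and $c>0$. Suppose that
\begin{enumerate}
\item[(i)] $y=B$ on a neighborhood of $Z\cap\Omega$ in $\Omega$, $\ y>1$ on $\Omega\setminus\X$, and $Dy\ge cG$ on $K$;
\item[(ii)] $B-1\in\N+(G^2)$;
\item[(iii)] in the SOS class, $DB-cG\in\Q+I^3$.
\end{enumerate}
Then $y$ is a uniform limit on $\Omega$ of certificates. In particular, $U\le y$ on $\Omega$.
\end{proposition}
\begin{proof}
1) We first construct the polynomial. Write $B-1=\nu_1+G^2p$ with $\nu_1\in\N$ and $p\in\R[x]$. By compactness, $y=B$ on $\Omega\cap\{G<\gamma\}$ for some $\gamma>0$. For $m\ge1$ put
\[
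\chi=(1-G^2)^m,\qquad a=\sum_{j<2m}(1-G^2)^j .
\]
Then $1-\chi^2=G^2a$, and $a\ge\max\{1,2m\chi^2\}$ on $\Omega$. The function
\[
\nu_0=\frac{y-1-\chi^2\nu_1}{G^2}
\]
equals $a(B-1)+\chi^2p$ where $0<G<\gamma$. We extend it continuously to $\Omega$ by this formula.

Let $\kappa=\min_{\Omega\setminus\X}(y-1)>0$. At points of $\Omega\setminus\X$ with $G<\gamma$, we have $\nu_0\ge a(\kappa-|p|/(2m))$. On $\Omega\cap\{G\ge\gamma\}$, the function $\chi$ tends uniformly to zero as $m\to\infty$. We can therefore fix $m$ so that $\nu_0>0$ on $\Omega\setminus\X$.

Given $\delta>0$, Lemma \ref{lem:N}(c) provides $\nu\in\N$ with $|\nu-\nu_0|\le\delta$ on $\Omega$. The polynomial $v=1+\chi^2\nu_1+G^2\nu$ satisfies
\[
v-1\in\N,\qquad v-B=G^2(\nu-p-a\nu_1)\in I^4,\qquad |v-y|\le\delta G^2\ \text{ on }\Omega .
\]
For small $\delta$ it is positive on $\Omega$. It is at least $1$ outside $\X$, so it is positive everywhere.

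2) It remains to show $Dv\in\Q$. By invariance, $P(G^2)\in I^4\subset I^2$, so $P(G^2)\le MG$ on $K$ for some constant $M$. For small $\delta$,
\[
Dv\ge Dy-\delta\big(G^2+P(G^2)\big)\ge\tfrac c2G\quad\text{on }K .
\]
This settles the polynomial class. In the SOS class, $F=Dv-\frac c2G$ belongs to $\Q+I^3$, by (iii) and $D(v-B)\in I^4$. Since $F\ge0$ on $K$, Lemma \ref{lem:cone}(b) gives $Dv=F+\frac c2G\in\Q$.
\end{proof}

\subsection{The Gap Formula}
\begin{theorem}\label{thm:gap}
Under Assumption \ref{ass}, the following hold in either class.
\begin{enumerate}
\item[(a)] Let $\X_0\subset\X$ be compact and $\epsilon_1\in[0,1)$. Some certificate $v\in\Sigma$ satisfies $v<1-\epsilon_1$ on $\X_0$ if and only if $U<1-\epsilon_1$ on $\X_0$. Hence the class is complete if and only if $U=V$.
\item[(b)] Let $x\in\X$. Almost surely on $S_x$, the function $U$ takes a single value $U_\infty$ on the set of limit points of $(x_k)$, and
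\begin{equation}\label{gap}
U(x)=1-\PP(S_x)+\E[1_{S_x}U_\infty].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The space of continuous functions on $\Omega$ is separable. Choose certificates $W_1,W_2,\dots$ that are uniformly dense on $\Omega$ among all certificates. The functions $w_j=\min\{1,W_1,\dots,W_j\}$ are continuous barriers, and $w_j\downarrow U$ on $\R^n$.

1) If $U<1-\epsilon_1$ on $\X_0$, compactness gives $j$ with $w_j<1-\epsilon_1$ on $\X_0$. Lemma \ref{lem:min} then gives $v$. The converse is immediate. The statement on completeness follows, using singletons $\X_0$ for its ``only if'' part.

2) Fix $j$ and write $w=w_j$. We show that $U(x)\le H_w(x)$. Let $\beta>H_w(x)$, and take $I$ and $v_0$ from Proposition \ref{pro:ideal} for $(K,\Q)$. The set $Z$ is invariant, and $Dw=0$ on $Z$ by part (b) of that proposition. Lemma \ref{lem:lower} gives a continuous barrier $u\le w$ with $u(x)<\beta$ and $u=w$ on $\Omega\cap\{G<\gamma\}$, for some $\gamma\in(0,1]$.

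Let $\varepsilon>0$. By Lemma \ref{lem:min}, some certificate $B_0$ satisfies $|B_0-w|\le\varepsilon\gamma/4$ on $\Omega$. Put
\[
B=B_0+\varepsilon(1+v_0),\qquad y=B+u-w .
\]
Then $B-1\in\N$ and $DB-\varepsilon G\in\Q$. On $\Omega$ we have $y>u$, so $y$ is positive and exceeds $1$ outside $\X$. Also, $y=B$ where $G<\gamma$.

At points of $K$ with $G<\gamma$, we have $u=w$ and therefore
\[
Dy=DB+P(w-u)\ge\varepsilon G .
\]
At points of $K$ with $G\ge\gamma$,
\[
Dy=Du+D(B_0-w)+\varepsilon Dv_0\ge-\tfrac12\varepsilon\gamma+\varepsilon G\ge\tfrac12\varepsilon G .
\]
Proposition \ref{pro:approx} with $c=\varepsilon/2$ yields $U(x)\le y(x)\le u(x)+\varepsilon(2+v_0(x))$. Let $\varepsilon\downarrow0$ and then $\beta\downarrow H_w(x)$.

3) We now have $U(x)\le H_{w_j}(x)\le w_j(x)$, so $H_{w_j}(x)\to U(x)$. Almost surely, $w_j(x_k)$ converges as $k\to\infty$ for every $j$. On $S_x$, the limit set is nonempty, and by continuity $w_j$ equals $(w_j)_\infty$ on it. Thus $U$ is constant on the limit set, with value $U_\infty=\lim_j(w_j)_\infty$. Dominated convergence in the definition of $H_{w_j}$ gives \eqref{gap}.
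\end{proof}

\begin{corollary}\label{cor}
If every trap contains a zero of $U$, the class is complete. The converse holds provided that every trap contains a trap lying in $\X$.
\end{corollary}
\begin{proof}
Under the first hypothesis, Lemma \ref{lem:trap}(b) gives $U_\infty=0$ a.s.\ on $S_x$, so $U=V$. For the converse, $V$ vanishes on every trap lying in $\X$.
\end{proof}

\begin{remark}\label{rem:ac}
The gap can be as large as possible. Suppose that $f(x,\theta)$ has a density for every $x\in\X$. If a certificate took a value below $1$, its minimizers would form a trap in $\X$, which has positive Lebesgue measure. The certificate would then be constant, contradicting $v\ge1$ outside $\X$. Hence $U\equiv1$. This applies to $f(x,\theta)=x/2+\theta/4$ with $\theta$ uniform on $[-1,1]$, although every state of $\X=(-1,1)$ is safe with probability one. $\blacksquare$
\end{remark}

\section{Conditions for Completeness}\label{sec:comp}
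This section turns Corollary \ref{cor} into conditions on the dynamics. We treat general traps first and equilibria second.

\subsection{Completeness I: A Zero--One Law}
\begin{definition}
A \emph{local Lyapunov polynomial} is a polynomial $L$ with $\min_{\R^n}L=0$ such that $K_L=\{L\le2\}\subset\X$ and $DL\in\Q_L$. In the polynomial class, $\Q_L$ consists of the polynomials that are nonnegative on $K_L$. In the SOS class, $\Q_L=\Sigma+\Sigma(2-L)$.
\end{definition}

The pair $(K_L,\Q_L)$ is admissible. Multiplying $L$ by a large constant shrinks $K_L$, so the decrease condition concerns an arbitrarily small neighborhood of $\{L=0\}$. Strict decrease is not required.

\begin{theorem}\label{thm:local}
Under Assumption \ref{ass}, suppose that a class has a local Lyapunov polynomial $L$ such that every trap meets $\{L=0\}$. Then that class is complete.
\end{theorem}
\begin{proof}
Take $I$ and $v_0$ from Proposition \ref{pro:ideal} for $(K_L,\Q_L)$.

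1) We show that $I$ contains a power of $L$. For $0<t\le2$, the set $Z\cap\{L=t\}\subset K$ is compact, and it is invariant by Proposition \ref{pro:ideal}. It misses $\{L=0\}$, so it is empty. Thus $L$ vanishes on $\{2-L\ge0,\ G=0\}$. The Positivstellensatz gives
\[
L^{2m}+\sigma_0+\sigma_1(2-L)=pG
\]
with $m\ge1$, $\sigma_0,\sigma_1\in\Sigma$ and $p\in\R[x]$. For a constant $M>\max_{K_L}|p|$,
\[
D(Mv_0)-L^{2m}=M(Dv_0-G)+(M-p)G+\sigma_0+\sigma_1(2-L)\in\Q_L .
\]
Hence $L^m\in I$, and $Z\subset\{L=0\}\subset\X$.

2) For $\varepsilon>0$ put $B=L+\varepsilon(1+v_0)$. We check conditions (ii) and (iii) of Proposition \ref{pro:approx} with $c=\varepsilon$. Choose $e\in\N$ negative on the compact set $Z$. Since $\{e\ge0,\ G^2=0\}$ is empty, the Positivstellensatz gives $-1\in\Sigma+\Sigma e+(G^2)$. Every polynomial is a difference of two squares, so $\N+(G^2)=\R[x]$. This proves (ii).

Let $\zeta(t)$ be the Taylor polynomial of $\sqrt{2-t}$ at $0$ of degree $3m-1$. Then $2-L-\zeta(L)^2\in(L^{3m})\subset I^3$. In the SOS class it follows that $DB-\varepsilon G\in\Q_L\subset\Sigma+I^3$, which proves (iii).

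3) The set $K\cap\{L\ge1\}$ contains no trap. Lemma \ref{lem:trap}(a) gives $b:\R^n\to(1,2)$ with $Db\ge c_0>0$ on it. Put $y_0=\min\{L,b\}$. At points of $K$,
\begin{equation}\label{glue}
Dy_0\ge DL\ge0\ \text{ if }L\le b,\qquad Dy_0\ge Db\ge c_0\ \text{ if }L>b .
\end{equation}
The function $y=y_0+\varepsilon(1+v_0)$ is positive, equals $B$ on $\{L<1\}\supset Z$, and exceeds $1$ outside $\X$. On $K_L$ we have $Dy\ge\varepsilon Dv_0\ge\varepsilon G$. On $K\setminus K_L$ we have $L>b$, so for small $\varepsilon$,
\[
Dy\ge c_0-\varepsilon\max_K|Dv_0|\ge\varepsilon\ge\varepsilon G .
\]
Proposition \ref{pro:approx} gives $U\le\varepsilon(1+v_0)$ on $\{L=0\}$. Letting $\varepsilon\downarrow0$ shows that $U$ vanishes there. Corollary \ref{cor} completes the proof.
\end{proof}

\begin{assumption}\label{ass2}
Any two traps intersect.
\end{assumption}

Every trap carries a stationary distribution, by the Krylov--Bogolyubov theorem. Assumption \ref{ass2} therefore holds whenever $K$ carries at most one stationary distribution.

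\begin{theorem}\label{thm:01}
Under Assumptions \ref{ass} and \ref{ass2}, the following are equivalent in either class.
\begin{enumerate}
\item[(a)] Some certificate takes a value below $1$.
\item[(b)] A local Lyapunov polynomial exists.
\item[(c)] The class is complete, and $\PP(S_x)>0$ for some $x$.
\end{enumerate}
In particular, $U\equiv V$ or $U\equiv1$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). The certificate $v$ attains a global minimum $\mu<1$. Put $L=4(v-\mu)/(1-\mu)$. Then $K_L=\{v\le(1+\mu)/2\}\subset\X$ and $DL\in\Q$. Moreover $\Q\subset\Q_L$. This is clear in the polynomial class, and in the SOS class it holds because each $-h_i$ is positive on $K_L$.

(b)$\Rightarrow$(c). The set $\{L=0\}$ is a trap in $\X$, so $\PP(S_x)=1$ on it. It meets every trap by Assumption \ref{ass2}, and Theorem \ref{thm:local} applies.

(c)$\Rightarrow$(a). Apply completeness with $\epsilon_1=0$ and $\X_0=\{x\}$.
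\end{proof}

\subsection{Completeness II: Equilibria}
A point $a\in\X$ is an \emph{equilibrium} if $f(a,\theta)=a$ a.s. Let $A(\theta)$ be the Jacobian of $f_\theta$ at $a$, and let $\rho(a)$ be the spectral radius of $\E[A\otimes A]$. The condition $\rho(a)<1$ is mean-square stability of the linearization.

The operator $\mathcal{L}M=\E[A^\top MA]$ on $n\times n$ matrices has spectral radius $\rho(a)$ and preserves positive semidefiniteness. With $\Pi_k=A(\theta_{k-1})\cdots A(\theta_0)$ and $\Pi_0=\Id$, independence gives
\begin{equation}\label{rho}
\rho(a)^k\le\|\E[\Pi_k\otimes\Pi_k]\|\le\E\|\Pi_k\|^2\le\operatorname{tr}\mathcal{L}^k(\Id).
\end{equation}

\begin{theorem}\label{thm:ms}
Let Assumption \ref{ass} hold, and fix either class.
\begin{enumerate}
\item[(a)] If every trap contains one of the equilibria $a_1,\dots,a_s\in\X$, and $\rho(a_i)<1$ for all $i$, then the class is complete.
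\item[(b)] If $a\in\X$, the set $\{a\}$ is the only trap, and $\rho(a)>1$, then every $C^2$ function satisfying \eqref{bar} is at least $1$ everywhere.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take the $a_i$ distinct, and let $\mathcal{L}_i$ be the operator at $a_i$. The matrix $M_i=\sum_{k\ge0}\mathcal{L}_i^k(\Id)$ is positive definite, and $M_i-\mathcal{L}_iM_i=\Id$. The polynomial
\[
L_0(x)=\sum_i(x-a_i)^\top M_i(x-a_i)\prod_{j\ne i}\frac{|x-a_j|^4}{|a_i-a_j|^4}
\]
is nonnegative, tends to infinity with $|x|$, and vanishes exactly at the $a_i$. Near $a_i$ we have $DL_0=|x-a_i|^2+O(|x-a_i|^3)$.

Let $\mathfrak m_i$ be the maximal ideal of $a_i$, and let $I=\bigcap_i\mathfrak m_i$. These ideals are pairwise comaximal, so $I^3=\bigcap_i\mathfrak m_i^3$. For small $\delta>0$, the Taylor expansion of $F=DL_0-\delta G$ at each $a_i$ starts with a positive definite quadratic form $F_i\in\Sigma$ in $x-a_i$. By the Chinese remainder theorem, there are polynomials $p_i$ congruent to $1$ modulo $\mathfrak m_i^3$ and to $0$ modulo $\mathfrak m_j^3$ for $j\neq i$. Then $F-\sum_ip_i^2F_i\in I^3$, so $F\in\Sigma+I^3$.

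For $L=cL_0$ with $c$ large, we have $K_L\subset\X$ and $F\ge0$ on $K_L$. Lemma \ref{lem:cone}(b) gives $DL_0\in\Q_L$. Thus $L$ is a local Lyapunov polynomial, and Theorem \ref{thm:local} applies.

(b) Take $a=0$, and suppose that a $C^2$ solution $v$ of \eqref{bar} has minimum $\mu<1$. Its minimizers form a trap, so $0$ is the only one. We derive incompatible bounds on the probability of leaving a small ball, using a quadratic function of Chetaev type.

1) Choose $\lambda\in(1,\rho(0))$ that is not an eigenvalue of $\mathcal{L}$, and let the symmetric matrix $M$ solve $\mathcal{L}M-\lambda M=\Id$. If $-M\succeq0$, then $\Id\preceq\lambda(-M)$ and $\mathcal{L}(-M)\preceq\lambda(-M)$. This gives $\mathcal{L}^k(\Id)\preceq\lambda^{k+1}(-M)$, contradicting \eqref{rho}. Hence $q(x)=x^\top Mx$ is positive at some unit vector $z$. Moreover,
\[
Pq-\lambda q=|x|^2+O(|x|^3)\ge0
\]
on a small ball $\{|x|<R\}\subset\X$. Start the system at a point $x$ of this ball, and let $\tau$ be the first exit time from it.

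2) We have $\inf_{|x'|\ge R}v(x')>\mu$ and $v(x)-\mu=O(|x|^2)$. Optional stopping for the nonnegative supermartingale $v(x_{k\wedge\tau})-\mu$ gives $\PP(\tau<\infty)\le c_1|x|^2$, with $c_1$ independent of $x$.

3) The process $\lambda^{-(k\wedge\tau)}q(x_{k\wedge\tau})$ is a bounded submartingale. Letting $k\to\infty$ gives
\[
q(x)\le c_2\,\E[\lambda^{-\tau}1_{\{\tau<\infty\}}],\qquad c_2=\max_\Omega|q| .
\]
On the ball, $|f(x,\theta)|\le c_3|x|$ a.s. So for each fixed $j$, we have $\tau\ge j$ a.s.\ once $|x|$ is small enough. Taking $x=tz$ with small $t>0$ yields $q(z)\le c_1c_2\lambda^{-j}$. Since $j$ is arbitrary, this contradicts $q(z)>0$.
\end{proof}

The obstructions in Remark \ref{rem:ac} and Theorem \ref{thm:ms}(b) come from the regularity of the certificate at a trap. A fixed nonsmooth factor can remove them while keeping \eqref{bar} linear in the unknown polynomial.

\begin{proposition}\label{pro:weight}
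Under Assumption \ref{ass}, let $\ell:\R^n\to[0,\infty)$ be continuous, with $\{\ell\le2\}\subset\X$ and $P\ell\le\lambda\ell$ on $\{\ell\le2\}$ for some $\lambda\in[0,1)$. Suppose that every trap meets $\{\ell=0\}$. Let $\X_0\subset\X$ be compact and $\epsilon_1\in[0,1)$. Then $\PP(S_x)>\epsilon_1$ on $\X_0$ if and only if, for some polynomial $p$, the function $v=\ell p$ satisfies \eqref{bar} and $v<1-\epsilon_1$ on $\X_0$.
\end{proposition}
\begin{proof}
The ``if'' part follows from $v\ge V$. For the ``only if'' part, $w=\min\{1,\ell\}$ is a continuous barrier, and $H_w=V$ by Lemma \ref{lem:trap}(b). The set $\{\ell=0\}$ is invariant. Lemma \ref{lem:lower} gives a continuous barrier $u$ that equals $\ell$ near this set and satisfies $u<1-\epsilon_1$ on $\X_0$.

Take $b$ from Lemma \ref{lem:trap}(a) for $K\cap\{\ell\ge1\}$. Put $y=u+\varepsilon\min\{\ell,b\}$, with $\varepsilon>0$ so small that $y<1-\epsilon_1$ on $\X_0$. The two cases of \eqref{glue}, with $\ell$ in place of $L$, give $Dy\ge c\ell$ on $K$ for some $c>0$. Also $P\ell\le M\ell$ on $K$ for some $M$.

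Near $\{\ell=0\}$ we have $y=(1+\varepsilon)\ell$, so $y/\ell$ extends to a bounded continuous function on $\R^n$. Lemma \ref{lem:N}(a) gives $p$ with $\ell p\ge y$ on $\R^n$ and $\ell p\le y+\delta\ell$ on $\Omega$. Then $D(\ell p)\ge(c-\delta M)\ell$ on $K$, and all requirements hold for small $\delta$.
\end{proof}

\begin{remark}
Such a weight exists if every trap contains the equilibrium $0\in\X$ and $\E\log\|\Pi_k\|<0$ for some $k$. This follows from the classical use of small moments (see \cite{khas}). Indeed, $\E\|\Pi_k\|^\alpha<1$ for a small $\alpha\in(0,1]$. The function $\ell_0(x)=\sum_{j<k}\E|\Pi_jx|^\alpha$ is subadditive and comparable to $|x|^\alpha$, and
\[
P\ell_0(x)\le\ell_0(x)-(1-\E\|\Pi_k\|^\alpha)|x|^\alpha+O(|x|^{2\alpha})\quad\text{as }x\to0 .
\]
A large multiple of $\ell_0$ therefore serves as $\ell$. For the scalar system in Remark \ref{rem:ac}, one can take $\ell(x)=16\max\{0,|x|-\frac34\}$. $\blacksquare$
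\end{remark}

\section{Examples}\label{sec:ex}
The first example locates the exact noise level at which SOS verification breaks down. The second shows that the zero--one law needs Assumption \ref{ass2}.

\begin{example}
Consider $x_{k+1}=(-\frac12+\sigma\theta_k)x_k$, where $\theta_k$ is uniform on $[-1,1]$ and $\sigma>\frac12$. Let $h(x)=x^2-1$. Every nonzero state moves farther from $0$ with positive probability. A point of largest modulus in a trap must therefore be $0$, so $\{0\}$ is the only trap. Here $\rho(0)=\frac14+\frac{\sigma^2}3$.

If $\sigma\le\frac32$, then $L=4x^2$ satisfies $DL=4(1-\rho(0))x^2\in\Sigma$. By Theorem \ref{thm:01}, program \eqref{sdp} certifies every $\epsilon_1<\PP(S_x)$ at a sufficiently high degree. If $\sigma>\frac32$, Theorem \ref{thm:ms}(b) shows that no polynomial certifies a positive threshold, even at $x=0$.

The system does not become unsafe at this noise level. For $\frac32<\sigma\le\frac95$,
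\[
\E\big|-\tfrac12+\sigma\theta\big|=\frac\sigma2+\frac1{8\sigma}<1 .
\]
Thus $|x|$ satisfies \eqref{bar}, and $\PP(S_x)\ge1-|x|$. In this range, Proposition \ref{pro:weight} with $\ell=4|x|$ shows that functions $|x|p(x)$ certify every threshold below $\PP(S_x)$.

Example 1 of \cite{xue} is the case $\sigma=1$. It uses the closed interval as the safe set, which gives the same probability for $|x|<1$, since the points $\pm1$ are a.s.\ never hit. At $x=-0.8$, the threshold $0.75$ is certified there at degree $18$, against a simulated probability of $0.8286$. Our result shows that the gap to the exact probability tends to zero with the degree, provided the coefficients are unrestricted.
\end{example}

\begin{example}
Let $f(x)=x^2$ and $\X=(-2,2)$, in the polynomial class. The traps $\{0\}$ and $\{1\}$ are disjoint. The polynomial $q(s)=\int_0^s(1-t)(16-t)^{15}\,dt$ increases on $[0,1]$, decreases on $[1,16]$, and increases afterwards, with $q(16)=16^{15}/17>0$. Hence $q(x^2)/q(16)$ is a certificate, and $U(0)=0$. Every state in $(1,2)$ leaves $\X$, so continuity forces $U(1)=1$, whereas $V(1)=0$. Thus neither $U\equiv V$ nor $U\equiv1$.
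\end{example}

\section{Conclusion}\label{sec:con}
For polynomial systems with bounded disturbances and a bounded open safe set, we showed that polynomial and SOS barrier certificates lose accuracy only through the limit sets of safe trajectories. When any two traps intersect, each class is either complete under a strict margin or certifies nothing, and a local Lyapunov polynomial distinguishes the two cases.

The proofs give no bound on the degree and do not cover unbounded disturbances. We also do not know whether the two classes always have the same function $U$. At an equilibrium with $\rho=1$ that is the only trap, the zero--one law holds, but Theorem \ref{thm:ms} does not decide which case occurs.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:cone}]
(a) Let $M$ have size $s$, and choose $c>0$ with $M\succ c\,\Id$ on $K'$. Approximate the continuous square root of $M-c\,\Id$ on $K'$ by a polynomial matrix $R$, so closely that $E=M-c\,\Id-R^\top R$ satisfies $|E_{ij}|<c/s$ on $K'$. Then
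\[
p^\top Mp=|Rp|^2+\frac14\sum_{i,j}\Big[\big(\tfrac cs+E_{ij}\big)(p_i+p_j)^2+\big(\tfrac cs-E_{ij}\big)(p_i-p_j)^2\Big]\in\Q' .
\]

(b) Write $F=F_0+g^\top Mg$, where $F_0\in\Q'$, $g=(g_1,\dots,g_r)^\top$, and $M$ is symmetric with entries in $I$. Put $\chi=(1-G)^m$ and $a=\sum_{j<2m}(1-G)^j$. Then $1-\chi^2=Ga$ and $a\ge0$ on $K'$. Thus
\[
F+\delta G=\chi^2F_0+g^\top\big(\chi^2M+\tfrac\delta2\Id\big)g+G\big(aF+\tfrac\delta2\big).
\]
The first term lies in $\Q'$. So does the third, because $aF+\delta/2>0$ on $K'$. Since $M$ vanishes on $Z$, we have $\chi^2M\to0$ uniformly on $K'$ as $m\to\infty$. For large $m$, the second term lies in $\Q'$ by (a).

(c) Let $\Delta=W\circ f_\theta-W$. By Taylor's formula, the polynomial in question equals $\E[\Delta^\top R\Delta]$, where
\[
R=-\int_0^1(1-t)\,\nabla^2\Phi(W+t\Delta)\,dt .
\]
This is a random polynomial matrix with $R\succeq c\,\Id$ on $K'$, for a constant $c>0$. Expand the components in a common orthonormal system as in \eqref{orth}, so that $\Delta_i=\sum_ae_ap_{ia}$. Then $\E[\Delta^\top R\Delta]=p^\top Mp$ with $M_{(i,a),(j,b)}=\E[e_ae_bR_{ij}]$. Orthonormality gives $M\succeq c\,\Id$ on $K'$, and (a) applies.
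\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:N}]
(a) Choose $R$ with $\Omega\subset\{|x|<R\}$, and a polynomial $p_0$ within $\delta/4$ of $\varphi+\delta/2$ on $\{|x|\le2R\}$. Take $p=p_0+(|x|/R)^{2l}$. For large $l$, the added term is at most $\delta/4$ on $\Omega$ and at least $|p_0|+|\varphi|$ where $|x|\ge2R$.

(b) In the polynomial class, apply (a) to $\varphi=-\dist(\cdot,\R^n\setminus\X)$ with small $\delta$. In the SOS class, choose $\varepsilon>0$ with $0<1+\varepsilon h_i<1$ on $C$ for all $i$, and put $e=\sum_i(1+\varepsilon h_i)^{2l}-1$. For large $l$, this is negative on $C$. For each $i$, the binomial theorem gives $(1+\varepsilon h_i)^{2l}-1\in\Sigma+\Sigma h_i$, and the other summands are squares. Hence $e\in\N$.

(c) Let $\varphi$ be the function. The set $C=\{x\in\Omega:\varphi(x)\le0\}$ is a compact subset of $\X$; take $e$ from (b). Put $a_1=\sqrt{\max\{\varphi,0\}}$. Put $a_2=\sqrt{\varphi/e}$ on $C$, and $a_2=0$ elsewhere. Both functions are continuous on $\Omega$, and $\varphi=a_1^2+ea_2^2$. Approximate them by polynomials.
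\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:min}]
Let $W=(W_1,\dots,W_s)$, and choose a box $J=[0,M]^s$ containing $W(\Omega)$. The function
\[
\Phi_0(t)=\frac{\log(s+2)}k-\frac1k\log\Big(\exp(-k)+\sum_i\exp(-kt_i)\Big)
\]
has positive partial derivatives and negative definite Hessian. It satisfies
\[
0<\Phi_0(t)-\min\{1,t_1,\dots,t_s\}\le\frac{\log(s+2)}k .
\]
Fix a large $k$. By concavity, $\Phi_0(t)-\sum_i\partial_i\Phi_0(t)(t_i-1)\ge\Phi_0(1,\dots,1)>1$. Hence
\[
\Phi_0(t)=1+a_0(t)^2+\sum_{i=1}^sa_i(t)^2(t_i-1)
\]
with smooth functions $a_0,\dots,a_s$. Replace them by close polynomial approximations in $C^2(J)$, and call the result $\Phi_1$. On $J$, the polynomial $\Phi_1$ is positive, has positive partial derivatives, and has negative definite Hessian.

Choose $M_1>\max_J\Phi_1$. For $2l\ge M_1$, the polynomial $\psi(z)=z+(1-z/M_1)^{2l}$ is nonnegative on $\R$; for $z\le0$ this follows from Bernoulli's inequality. So $\psi$ is a sum of squares. As $l\to\infty$, the polynomial $\Phi=\psi(\Phi_1)$ tends to $\Phi_1$ in $C^2(J)$, and it therefore inherits the same three properties for large $l$.

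Put $v=\Phi(W)$. Then $v\in\Sigma$. Also $v-1\in\Sigma+\sum_i\Sigma(W_i-1)\subset\N$. Since $\partial_i\Phi(W)>0$ on $K$ and $DW_i\in\Q$, Lemma \ref{lem:cone}(c) gives $Dv\in\Q$. Thus $v$ is a certificate, and each of the three approximations can be made arbitrarily accurate on $J$.
\end{proof}
\end{document}
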